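# Distributed Optimization for Heterogeneous Multi-Agent Systems on Fixed Undirected Graphs: Convergence Time Versus the Number of Second-Order Agents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies how the time needed for distributed optimization depends on the number $m$ of second-order agents among $N$ agents. The graph is fixed, undirected and connected, and the first-order agents run the ordinary distributed subgradient method. For Lipschitz convex objectives and any nonempty set of second-order agents, a velocity feedback tuned to the graph gives mean objective error $O\big(K^{-1/2}+(H+\sqrt{H/\lambda_2})/K\big)$ at a prescribed time $K$. Here $H$ is the largest expected hitting time of the set, and $\lambda_j$ is the $j$th smallest Laplacian eigenvalue. For smooth, strongly convex problems with condition number $\kappa$, $m\ge4$ suitably placed second-order agents with a few extra stored vectors need $\tilde O\big(\sqrt{\kappa/(\lambda_2\lambda_{\lfloor m/4\rfloor+1})}\big)$ steps. If the edge weights are bounded below, a suitable placement makes each network factor $O(N^2/m)$. On rings, this dependence on $m$ is optimal up to logarithms, over all placements and all bounded, zero-respecting control laws whose sensors have finite resolution. Without the velocity feedback, every common stepsize sequence has worst-case error $\Omega(\min\{1,N/\sqrt K\})$ for Lipschitz objectives on the ring.

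**INDEX TERMS** Distributed optimization, heterogeneous multi-agent systems, acceleration, hitting time, lower bounds.

## I. INTRODUCTION

In distributed optimization, agents minimize a sum of private convex functions by observing their neighbors. The basic algorithm combines a consensus step with a subgradient step [1], [2]. It needs no memory beyond the position, but methods of this kind slow down on poorly connected graphs [3]. Olshevsky [4] proved that the network dependence disappears asymptotically for certain stepsizes with suboptimal rates, and that it can persist for the stepsize $1/\sqrt k$. Last-iterate rates were recently studied in [5].

Momentum reduces the network dependence, both in averaging [6], [7] and in optimization [7]–[9]. When every agent may keep auxiliary variables, the optimal complexities on fixed graphs are known. The error is of order $K^{-1/2}+1/(\sqrt{\lambda_2}K)$ for Lipschitz objectives [10], [11], and about $\sqrt{\kappa/\lambda_2}$ steps are needed for smooth, strongly convex ones [12]. These algorithms modify every agent.

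In a heterogeneous system [13], only some agents have a velocity state. Mo, Li and Huang [14] proved that first-order and second-order integrators can minimize a team objective together, using nonuniform stepsizes of the type introduced in [15]. Their controller damps the velocity so that each second-order agent imitates a first-order one, and they give no rate. This raises the question of what the second-order agents could contribute if their inertia were used. We have found no published bound on the convergence time in terms of their number.

The contributions of this paper, all for fixed undirected graphs, are the following.

(1) Whereas [7]–[12] modify every agent, Theorem 1 allows any nonempty set of second-order agents. For Lipschitz convex objectives, its leading error term is the centralized one. The bound holds at the last iterate, with no inner loop and, for a prescribed horizon, no logarithm. If the edge weights are bounded below, any fixed fraction of well-placed second-order agents attains the optimal order of [11].

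(2) For smooth, strongly convex problems, Theorem 2 shows that $m\ge4$ well-placed agents with a few extra stored vectors achieve the network factor $(\lambda_2\lambda_{\lfloor m/4\rfloor+1})^{-1/2}$, up to logarithms.

(3) Whereas the counterexample in [4] concerns one stepsize sequence, Theorem 3 shows that on a ring no common stepsize sequence removes the network from the leading term.

(4) Whereas the lower bounds of [11], [12] treat all agents alike, Theorem 4 depends on $m$. It shows that the factor $N^2/m$ is optimal on rings up to logarithms, for both function classes, among bounded zero-respecting laws with sensors of finite resolution.

The main device in Theorem 1 is a model transformation. Each first-order agent is given a virtual velocity whose time constant depends on its hitting time. In these coordinates, the negative damping of the second-order agents cancels the friction of all the others exactly.

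Several other ingredients are borrowed. The look-ahead variable comes from [14] and also appears in the interpretation of Nesterov's method in [16]. The time-weighted energy follows [17], and stepsizes of order $K^{-3/2}$ appear in [18]. Theorem 2 uses sparsification [19] and the nested acceleration of [12]. The hard objectives adapt those of [11], [20], [21].

*Notations:* A stacked vector is $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_i\in\mathbf R^q$, and $N\times N$ matrices act on it blockwise. The vector $\mathbf 1s$ has all blocks equal to $s$. We write $\|\cdot\|$ for the Euclidean norm and $\|\xi\|_A^2=\langle\xi,A\xi\rangle$. The letter $C$ denotes positive absolute constants, and $\tilde O$ hides logarithmic factors.

## II. PRELIMINARIES

Consider a connected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Then $\|\xi\|_L^2=\sum_{\{i,j\}}a_{ij}\|\xi_i-\xi_j\|^2$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $W=I-L$.

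Let $S$ be a nonempty set of nodes with complement $F$. Define $h\in\mathbf R^N$ by
$$h_i=0\quad(i\in S),\qquad (Lh)_i=1\quad(i\in F).$$
When $W$ is stochastic, $h_i$ is the expected time for the random walk $W$ to reach $S$ from $i$. Put
$$H=\max\{1,\max_ih_i\},\qquad w_i=1-(Lh)_i,\qquad D=\operatorname{diag}(w_i).\tag{1}$$
Thus $w_i=0$ on $F$, $w_i=1+\sum_ja_{ij}h_j$ on $S$, and $\sum_iw_i=N$.

Two published results will be used.

**Lemma 1** ([19, Theorem 3.1]). If $\phi_1,\dots,\phi_N\in\mathbf R^r$ satisfy $\sum_i\phi_i\phi_i^T=I$, then there are $c_i\ge0$, at most $4r$ of them nonzero, with $I\preceq\sum_ic_i\phi_i\phi_i^T\preceq9I$.

**Lemma 2** (a consequence of [22, Proposition 4]). Let $f$ be $1/\kappa$-strongly convex, $\kappa\ge2$, with $1$-Lipschitz gradient and a minimizer satisfying $\|x^*\|\le1$. Suppose $s^{-1}=s^0=0$ and
$$c^n=s^n+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(s^n-s^{n-1}),\qquad\|s^{n+1}-c^n+\nabla f(c^n)\|\le\eta.$$
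Then $\|s^n-x^*\|\le2\kappa\big[(1-\kappa^{-1/2})^{n/2}+n\eta\big]$.

## III. MAIN RESULTS

Let $S$ be the set of $m$ second-order agents and $F$ the set of first-order agents. After the sample time is scaled to one, the dynamics are
$$x_i(k+1)=x_i(k)+v_i(k),\quad v_i(k+1)=v_i(k)+u_i(k),\qquad i\in S,$$
$$x_i(k+1)=x_i(k)+u_i(k),\qquad i\in F.$$
The team objective is $f=\frac1N\sum_if_i$, where only agent $i$ knows $f_i:\mathbf R^q\to\mathbf R$. The error at time $K$ is
$$\operatorname{err}(K)=\frac1N\sum_i\big[f(x_i(K))-\min f\big].$$

**Assumption 1.** The graph is fixed, undirected and connected, and $\sum_ja_{ij}\le1/4$ for all $i$.

**Assumption 2.** Each $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x^*$.

**Remark 1.** The degree bound amounts to a small sample time and gives $\|L\|\le1/2$. Assumption 2 requires neither differentiability nor local minimizers. On the other hand, [14] allows switching balanced digraphs, unbounded gradients and stepsizes generated without global information, and these are not covered here. On switching graphs, the factor $\lambda_2^{-1/2}$ is unattainable in general even if all agents are modified [23].

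### A. LIPSCHITZ CONVEX OBJECTIVES

Choose $\tau\ge32H$ and $\Theta\ge\tau^2+\tau/\lambda_2$, and set $t_k=k+48\tau$ and $\theta_k=k/t_k$. Let $y_i=x_i+\tau v_i$ on $S$ and $y_i=x_i$ on $F$. Agent $i$ measures
$$d_i(k)=\sum_ja_{ij}\big(y_j(k)-y_i(k)\big)+e_i(k),$$
where $e_i(k)$ is a sensor error. The algorithm is
$$u_i=d_i-\alpha_kg_i,\qquad g_i\in\partial f_i(y_i+d_i),\qquad i\in F,\tag{2}$$
$$u_i=\tfrac1\tau\big[(\theta_kw_i-1)v_i+d_i-\alpha_kg_i\big],\qquad g_i\in\partial f_i(y_i+d_i+\theta_kw_iv_i),\qquad i\in S.\tag{3}$$

**Remark 2.** Law (2) is the ordinary method of [2]. With $\theta_k\equiv0$, law (3) has the form used in [14]. The new term $\theta_kw_iv_i$ lets agent $i$ supply momentum for $w_i$ agents. The gains $w_i$ depend only on the graph and $S$ and are computed in advance.

The closed-loop system is
$$y(k+1)=y(k)-Ly(k)+\theta_kDv(k)-\alpha_kg(k)+e(k),\tag{4}$$
where $g_i(k)$ is a subgradient at $y_i(k+1)+\alpha_kg_i(k)$.

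For the analysis, let $\tau_i=\tau-2h_i$ and $\mathcal T=\operatorname{diag}(\tau_i)$. Define for all agents
$$p(0)=x(0),\qquad y(k)=p(k)+\mathcal Tv(k),\qquad p(k+1)=p(k)+v(k).\tag{5}$$
On $S$, these are the true position and velocity. On $F$, they are virtual and are never computed.

**Lemma 3.** For $c\in\mathbf R^N$ and $c\xi=(c_i\xi_i)_i$,
$$\langle c\xi,L\xi\rangle=\sum_{\{i,j\}}a_{ij}\tfrac{c_i+c_j}2\|\xi_i-\xi_j\|^2+\tfrac12\sum_i(Lc)_i\|\xi_i\|^2,\tag{6}$$
$$\|c\xi\|_L^2=\sum_{\{i,j\}}a_{ij}c_ic_j\|\xi_i-\xi_j\|^2+\sum_ic_i(Lc)_i\|\xi_i\|^2.\tag{7}$$
Moreover,
$$\big|\,\|\xi\|-\|\xi\|_D\big|\le3\sqrt H\,\|\xi\|_L\le\sqrt\tau\,\|\xi\|_L.\tag{8}$$

*Proof:* The standard identities (6) and (7) follow by expanding the contribution of each edge. Put $\rho=\sqrt H\|\xi\|_L$. Since $h_i(Lh)_i=h_i$, (7) gives $\|h\xi\|_L^2\le H^2\|\xi\|_L^2+H\|\xi\|^2$. Hence $|\langle h\xi,L\xi\rangle|\le\rho^2+\rho\|\xi\|$. Now (6) with $c=h$ yields
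$$-4\rho^2-2\rho\|\xi\|\le\|\xi\|^2-\|\xi\|_D^2\le2\rho^2+2\rho\|\xi\|.$$
Thus $\|\xi\|_D\le\|\xi\|+2\rho$ and $(\|\xi\|-\rho)^2\le\|\xi\|_D^2+3\rho^2$, which imply (8). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $S$ be any nonempty set, and let the agents use (2) and (3). Suppose $K\ge1$ and $R>0$ satisfy
$$\|x(0)-\mathbf 1x^*\|^2+\tau\|x(0)\|_L^2+\tau^2\sum_{i\in S}\|v_i(0)\|^2\le NR^2,\qquad\sum_{k<K}t_k\|e(k)\|\le\tau\sqrt NR.$$

(a) With the constant stepsize $\alpha_k=R\tau/(Gt_K\sqrt{t_K+\Theta})$,
$$\operatorname{err}(K)\le CGR\Big(\frac1{\sqrt K}+\frac{\sqrt\Theta}K\Big).$$
The smallest allowed $\tau$ and $\Theta$ give $\sqrt\Theta\le C(H+\sqrt{H/\lambda_2})$.

(b) With the horizon-free stepsizes
$$\alpha_k=\frac{R\tau}{G(t_k+\Theta)^{3/2}\,[4+\ln(1+t_k/\Theta)]},$$
we have $\operatorname{err}(K)\le CGR\ln K/\sqrt K$ whenever $K\ge\Theta$.

In both cases, the root-mean-square disagreement of the positions at time $K$ is at most $CR\sqrt\Theta/K$. Also $\|v(K)\|\le C\sqrt NR/K$, and $\|y(k)-\mathbf 1x^*\|\le C\sqrt NR$ for $k\le K$.

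For agents starting at rest at a common point, the first hypothesis says that this point is within $R$ of $x^*$.

*Proof:* Translate so that $x^*=0$, and set $\alpha_{-1}=\alpha_0$. In both cases $\alpha_k$ is nonincreasing, $t_k^2\alpha_k$ is nondecreasing, and
$$G\alpha_kt_k\sqrt\Theta\le R\tau\ \ (k<K),\qquad G\sum_{k<K}\alpha_k\le R,\qquad G^2\sum_{k<K}\alpha_k^2t_k(t_k+\Theta)\le R^2\tau^2.\tag{9}$$
For (b), the two sums are bounded by the corresponding integrals.

Let $\Phi(\xi)=\sum_i[f_i(\xi_i)-f_i(0)]$, which is Lipschitz with constant $\Gamma=G\sqrt N$. Since $\Phi\ge0$ on consensus vectors,
$$\Phi(\xi)\ge-\Gamma\|\xi\|_L/\sqrt{\lambda_2}.\tag{10}$$
Put $B=I-D$ and $M=\mathcal T-B$. We have $\tau\ge32$, $\frac{15}{16}\tau\le\tau_i\le\tau$ and $w_i\le1+\tau/128$. Hence $0.9\tau I\preceq M\preceq1.01\tau I$.

We omit the argument $k$ and mark time $k+1$ by a superscript $+$. Define $z=p+v$, $\Delta=v^+-v$, $\beta=1-\theta_k=48\tau/t$, and
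$$E_k=\tfrac12\|v\|_M^2+\tfrac12\|z\|_L^2,\qquad U=\tfrac12\|v\|_D^2+\tfrac\tau4\|v\|_L^2+\tfrac\tau8\|\Delta\|^2.$$
By (8),
$$\|v\|^2\le2\|v\|_D^2+2\tau\|v\|_L^2\le8U.\tag{11}$$

*First, we estimate the energy.* Since $y^+-y=v+\mathcal T\Delta$, system (4) becomes
$$\mathcal T\Delta+(B+L\mathcal T)v+\beta Dv+Lp+\alpha g=e.\tag{12}$$
We take the inner product with $v^+=v+\Delta$, term by term. The first term gives
$$\langle\mathcal T\Delta,v^+\rangle=\tfrac12\big(\|v^+\|_{\mathcal T}^2-\|v\|_{\mathcal T}^2+\|\Delta\|_{\mathcal T}^2\big).$$
For $c_i=\tau_i$ we have $\frac12(Lc)_i=-B_{ii}$. The indefinite matrix $B$ therefore cancels in (6):
$$\langle(B+L\mathcal T)v,v\rangle=\sum_{\{i,j\}}a_{ij}\tfrac{\tau_i+\tau_j}2\|v_i-v_j\|^2\ge\tfrac{15}{16}\tau\|v\|_L^2.$$
Write $B+L\mathcal T=Q-B$, where $(Qv)_i=\sum_ja_{ij}\tau_j(v_i-v_j)$. The degree bound gives $\|Qv\|^2\le\frac12\tau^2\|v\|_L^2$, so
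$$\langle(Q-B)v,\Delta\rangle\ge-\tfrac\tau2\|v\|_L^2-\tfrac\tau4\|\Delta\|^2-\tfrac12\big(\langle v^+,Bv^+\rangle-\langle v,Bv\rangle-\langle\Delta,B\Delta\rangle\big).$$
Next, using $z^+=z+v^+$ and $\|L\|\le1/2$,
$$\beta\langle Dv,v^+\rangle\ge\tfrac\beta2\|v\|_D^2-\tfrac12\|\Delta\|_D^2,$$
$$\langle Lp,v^+\rangle\ge\tfrac12\big(\|z^+\|_L^2-\|z\|_L^2\big)-\tfrac52\|v\|_L^2-\tfrac34\|\Delta\|^2.$$
Finally, $y_i^+=z_i+\tau_iv_i^+$, and $g_i$ is a subgradient at a point within $\alpha G$ of $y_i^+$. By convexity,
$$\tau_i\langle g_i,v_i^+\rangle\ge f_i(y_i^+)-f_i(z_i)-2\alpha G^2\ge\tau_i[f_i(z_i^+)-f_i(z_i)]-2\alpha G^2.$$

In the sum of these estimates, the coefficient of $\|\Delta_i\|^2$ is $\frac12(\tau_i+1)-w_i-\frac\tau4-\frac34\ge\frac\tau8$. The coefficient of $\|v\|_L^2$ is $\frac7{16}\tau-\frac52\ge\frac\tau4$. As $\beta\le1$,
$$E_{k+1}-E_k+\alpha[\Phi(z^+)-\Phi(z)]\le-\beta U+\frac{3\alpha^2\Gamma^2}\tau+\|e\|\|v^+\|.\tag{13}$$

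*Next, we estimate the distance to the minimizer.* Let $\Omega_k=\operatorname{diag}(t_k+h_i)$ and
$$J_k=\|y(k)\|_{\Omega_{k-1}}^2-(k-1+\tau)\|p(k)\|_D^2.$$
Take the inner product of (4) with $2\Omega_ky$. We use $\theta_k\Omega_kD=kD$ and the three relations
$$2\langle\Omega_ky,y^+-y\rangle=\|y^+\|_{\Omega_k}^2-\|y\|_{\Omega_{k-1}}^2-\|y\|^2-\|y^+-y\|_{\Omega_k}^2,$$
$$2\langle\Omega_ky,Ly\rangle\ge2t\|y\|_L^2+\|y\|^2-\|y\|_D^2,$$
$$\|y\|_D^2+2k\langle y,Dv\rangle\le(k+\tau)\|p^+\|_D^2-(k-1+\tau)\|p\|_D^2+2\tau t\|v\|_D^2.$$
The second follows from (6), and the third from $y=p+\tau v$ on $S$. The result is
$$J_{k+1}-J_k\le-2t\|y\|_L^2-2t\alpha\langle g,y\rangle+2\tau t\|v\|_D^2+\|y^+-y\|_{\Omega_k}^2+(2\alpha H\Gamma+3t\|e\|)\|y\|.$$

Here $\|y^+-y\|_{\Omega_k}^2\le3t(\|v\|^2+\tau^2\|\Delta\|^2)$. Applying (7) to $y-z=(\mathcal T-I)v$ gives
$$-2\|y\|_L^2\le-\tfrac32\|z\|_L^2+6\|y-z\|_L^2\le-\tfrac32\|z\|_L^2+6\tau^2\|v\|_L^2+12\tau\|v\|_D^2.$$
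The point $\hat y=y^++\alpha g$ satisfies $\langle g,\hat y\rangle\ge\Phi(\hat y)$ and
$$\|\hat y-y\|+\|\hat y-z\|\le2\tau(\|v\|+\|\Delta\|)+2\alpha\Gamma.$$
Consequently,
$$-2\alpha\langle g,y\rangle\le-2\alpha\Phi(z)+\tau(\|v\|^2+\|\Delta\|^2)+9\tau\alpha^2\Gamma^2.$$
By (11), the terms in $v$ and $\Delta$ total at most
$$t\big(17\tau\|v\|_D^2+9\tau^2\|v\|_L^2+4\tau^2\|\Delta\|^2\big)\le36\tau tU.$$
Thus
$$J_{k+1}-J_k\le t\big[-\tfrac32\|z\|_L^2-2\alpha\Phi(z)+36\tau U+9\tau\alpha^2\Gamma^2\big]+(2\alpha H\Gamma+3t\|e\|)\|y\|.\tag{14}$$

*We now combine the two estimates.* Take the Lyapunov function
$$V_k=t_{k-1}^2\big[E_k+\alpha_{k-1}\Phi(z(k))\big]+J_k.$$
Multiply (13) by $t^2$, add (14), and use $(t_k^2-t_{k-1}^2)E_k\le t(9\tau U+\|z\|_L^2)$. In the resulting bound on $V_{k+1}-V_k$:

- The coefficient of $U$ is $(-48+36+9)\tau t<0$.
- The coefficient of $\|z\|_L^2$ is $-t/2$.
- The coefficient of $\Phi(z)$ is $t_k^2\alpha_k-t_{k-1}^2\alpha_{k-1}-2t_k\alpha_k\in[-2t\alpha,0]$. By (10), this term is at most $\frac t2\|z\|_L^2+2t\alpha^2\Gamma^2/\lambda_2$.

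Therefore
$$V_{k+1}-V_k\le\frac{9\Gamma^2}\tau\alpha^2t(t+\Theta)+t^2\|e\|\|v^+\|+(2\alpha H\Gamma+3t\|e\|)\|y\|.\tag{15}$$

To bound $V_k$ from below, let $\eta=\big|\|y\|-\|p\|_D\big|$. By (8),
$$\eta\le\|y-z\|+\sqrt\tau\|z\|_L+\|v\|_D\le1.01\tau\|v\|+\sqrt\tau\|z\|_L\le\sqrt{5\tau E_k}.$$
Since $k-1+\tau=t_{k-1}-47\tau$,
$$J_k\ge-2t_{k-1}\eta\|p\|_D+47\tau\|p\|_D^2\ge-\tfrac14t_{k-1}^2E_k+\tau\|p\|_D^2.$$
Put $Z_k^2=t_{k-1}^2E_k+\tau\|p\|_D^2$. By (9) and (10), for $k\le K$,
$$V_k\ge t_{k-1}^2\big[\tfrac34E_k+\alpha_{k-1}\Phi(z)\big]+\tau\|p\|_D^2\ge\tfrac12Z_k^2-2\tau NR^2.\tag{16}$$
Also, $\|y(k)\|$ and $t_{k-1}\|v(k)\|$ are each at most $2Z_k/\sqrt\tau$.

The initial condition and (9) give $V_0\le C\tau NR^2$. Let $Z=\max_{k\le K}Z_k$. Summing (15) and using (9) yields
$$V_k\le C\tau NR^2+9Z\sqrt{\tau N}R,\qquad k\le K.$$
Together with (16), this proves $Z^2\le C\tau NR^2$ and $V_K\le C\tau NR^2$. The bounds on $y$ and $v$ follow.

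*Finally, we bound the error.* At time $K$, let $\bar z$ be the mean of the $z_i$. Since $\|x-z\|\le\tau\|v\|$,
$$\|x-\mathbf 1\bar z\|+\|z-\mathbf 1\bar z\|\le C\sqrt{(\tau+1/\lambda_2)E_K}\le CR\sqrt{N\Theta}/t_{K-1}.$$
This proves the disagreement bound. By (16), $\Phi(z)\le V_K/(\alpha_{K-1}t_{K-1}^2)$. Hence, by (9),
$$\operatorname{err}(K)\le\frac{\Phi(z)}N+\frac{CGR\sqrt\Theta}{t_{K-1}}\le\frac{C\tau R^2}{\alpha_{K-1}t_{K-1}^2}.$$
Substituting the two stepsize rules proves (a) and (b). ∎

A greedy placement makes $H$ small on every graph.

**Lemma 4.** Let Assumption 1 hold, with all nonzero weights at least $\sigma$. Start from any one node, and repeatedly add to $S$ a node with largest $h_i$. When $|S|=m$, we have $H\le CN^2/(\sigma m^2)$. Moreover, $\lambda_{m+1}\ge\sigma m^2/(CN^2)$ for $m<N$.

*Proof:* When $|S|=r<N$, let $H_r=\max_ih_i=h_j$ and $\Sigma_r=\sum_ih_i$. Let $\phi\ge0$ vanish on $S$, with $(L\phi)_j=1$ and $(L\phi)_i=0$ elsewhere on $F$. Symmetry of $L$ gives $\sum_i\phi_i=h_j$. Adding $j$ replaces $h$ by $h-h_j\phi/\phi_j$. Thus $H_r$ is nonincreasing and $\Sigma_r-\Sigma_{r+1}=H_r^2/\phi_j$.

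The terms $a_{ii'}(\phi_i-\phi_{i'})$ on edges leaving a level set $\{\phi>c\}$, $c\ge0$, are positive and sum to at most one. So $\phi$ changes by at most $1/\sigma$ across an edge. This gives $H_r\le N^2/\sigma$. Summing $\phi$ along a shortest path from $j$ to $S$ also gives $H_r\ge\sigma\phi_j^2/2$. Hence
$$\Sigma_r-\Sigma_{r+1}\ge\sqrt{\sigma/2}\,H_r^{3/2}\ge\sqrt{\sigma/2}\,(\Sigma_r/N)^{3/2}.\tag{17}$$
Each addition therefore increases $\Sigma_r^{-1/2}$ by at least $\sqrt{\sigma/(8N^3)}$, so $\Sigma_{r+1}\le8N^3/(\sigma r^2)$.

For $2\le m<N$, take $r=\lfloor m/2\rfloor$ and sum (17) from $r+1$ to $m$. We obtain $r\sqrt{\sigma/2}\,H_m^{3/2}\le\Sigma_{r+1}$, which gives the bound on $H$. The cases $m=1$ and $m=N$ are immediate.

The inverse of the principal submatrix $L_{FF}$ is nonnegative with row sums $h_i$. By interlacing, $\lambda_{m+1}\ge\lambda_{\min}(L_{FF})\ge1/H$. ∎

Combining Theorem 1(a) with Lemma 4 gives the following.

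**Corollary 1.** Under the hypotheses of Theorem 1(a), with the placement of Lemma 4 and the smallest allowed $\tau$ and $\Theta$,
$$\operatorname{err}(K)\le CGR\Big(\frac1{\sqrt K}+\frac{N^2}{\sigma mK}\Big).$$
If $\sigma$ and $m/N$ are bounded below, then $H=O(1)$ and the error is $O\big(GR(K^{-1/2}+1/(\sqrt{\lambda_2}K))\big)$.

### B. SMOOTH AND STRONGLY CONVEX OBJECTIVES

For smooth objectives, the hitting time can be replaced by the reciprocal of a higher eigenvalue. This requires a chosen placement and a little more memory at the second-order agents.

**Theorem 2.** Let Assumption 1 hold. Let each $f_i$ be convex with $\ell$-Lipschitz gradient and $\|\nabla f_i(0)\|\le G$. Let $f$ be $\ell/\kappa$-strongly convex, $\kappa\ge2$, with $\|x^*\|\le R$. All agents start at rest at the origin. For $1\le m\le N$ and $0<\epsilon<1$, put
$$r=\max\{1,\lfloor m/4\rfloor\},\qquad X=N+\kappa+1/\lambda_2+1/\epsilon+G/(\ell R).$$
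Then there are a set $S$ of $m$ agents depending only on the graph and $m$, a constant stepsize in (2), and control laws on $S$ such that $\max_i\|x_i(K)-x^*\|\le\epsilon R$ at a time
$$K\le C\sqrt{\frac\kappa{\lambda_2\lambda_{r+1}}}\,\ln^4X.$$
Each second-order agent stores $O(1)$ vectors and uses only its own state, $d_i(k)$ and one local gradient per step. Sensor errors $\|e(k)\|\le RX^{-C}$ are tolerated, and $\|y(k)\|\le RX^C$ throughout.

By Lemma 4, this gives $K=\tilde O(\sqrt\kappa N^2/(\sigma m))$ when the nonzero weights are at least $\sigma$.

*Proof:* Rescale so that $\ell=R=1$. Take $\alpha=X^{-C_1}$, where the large absolute constant $C_1$ is chosen last, and assume $\|e(k)\|\le\alpha^2$. We write $O^*(a)$ for a quantity of norm at most $(X\ln(1/\alpha))^Ca$, with $C$ independent of $C_1$.

Use $y_i=x_i+v_i$ on $S$. A second-order agent can then give $y_i(k+1)$ any value, and $x_i(k+1)=y_i(k)$.

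*First, we choose the agents.* In this proof, new weights $w_i$ and $D=\operatorname{diag}(w_i)$ replace those of (1). Let $\Pi$ be the projection onto the first $r$ eigenvectors of $L$. Apply Lemma 1 to the rows of the matrix of these eigenvectors, divide the weights by $9$, and discard those below $1/90$. If $m<4$, take instead a single weight equal to $N$. In either case,
$$\tfrac1{10}\|\xi\|^2\le\|\xi\|_D^2\le\|\xi\|^2\qquad\text{whenever }\Pi\xi=\xi.\tag{18}$$
Taking $\xi=\mathbf 1$ shows that the nonzero weights lie in $[1/90,N]$. Let $S$ contain their support $S'$. Agents in $S\setminus S'$ simply make $y_i$ follow the first-order law.

Let $t=\lceil\ln(100N)/\lambda_{r+1}\rceil$ and $P=W^t$. Then $\|P(I-\Pi)\|\le1/(100N)$ and $\|I-D\|\le N$. By (18),
$$\|P(I-D)P\|\le0.9+0.03=0.93.$$
Hence $A=P^2(I-D)$ satisfies $\|A^n\|\le N\,0.93^{n-1}$ for $n\ge1$. It is a $0.93$-contraction in the norm $\sup_{n\ge0}0.93^{-n}\|A^n\xi\|$, which lies between $\|\xi\|$ and $2N\|\xi\|$.

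*Next, we define a routine* Hold$(c)$ with inputs $c_i$, $i\in S'$. It consists of $\lceil60\ln(1/\alpha)\rceil$ rounds. Let $\xi$ be the value that the first-order law would give $y$ at the start of a round. Agent $i\in S'$ sets instead $y_i=\xi_i+w_i(c_i-\xi_i)$. Then all the $y_i$ follow the first-order law for $2t$ steps. Agent $i$ returns its final $\xi_i$.

A step of the first-order law is nonexpansive and differs from $W$ by an $\alpha$-Lipschitz map. Without sensor errors, a round therefore maps $\xi$ to $A\xi+P^2Dc$ plus a remainder. The remainder is $2tN\alpha$-Lipschitz in $\xi$ and has size $O^*(\alpha)(1+\|c\|+\|\xi\|)$. For large $C_1$, a round is thus a $0.95$-contraction in the above norm, and its fixed point satisfies
$$\xi^c=\mathcal Rc+O^*(\alpha)(1+\|c\|),\qquad\mathcal R=(I-A)^{-1}P^2D=(\mathcal L+D)^{-1}D,\tag{19}$$
where $\mathcal L=P^{-2}-I$. Here $\mathcal R\mathbf 1=\mathbf 1$ and $\|\mathcal R\|=O^*(1)$. If the input and the initial state have norm at most $1/\alpha$, Hold ends at $\xi^c+O^*(\alpha^2)$, sensor errors included.

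*We use Hold to compute the weighted mean* $\bar c=\sum w_ic_i/\sum w_i$. Restricted to $S'$, the map $\mathcal R$ is self-adjoint for $\|\cdot\|_D$. The nonzero eigenvalues of $\mathcal L$ are at least $2t\lambda_2$, and those on the range of $I-\Pi$ are at least $N$. If $\xi^\circ$ is $\xi$ minus its arithmetic mean, (18) gives
$$\|\xi^\circ\|_D\le\|\Pi\xi^\circ\|+\sqrt N\|(I-\Pi)\xi\|\le\sqrt{1+1/(2t\lambda_2)}\;\|\xi\|_{\mathcal L}.$$
Let $c$ be an eigenvector with $\bar c=0$ and eigenvalue $\rho$, and put $\xi=\mathcal Rc$. Then $\|\xi\|_{\mathcal L}^2=\rho(1-\rho)\|c\|_D^2$ and $\|\xi^\circ\|_D^2\ge\rho^2\|c\|_D^2$. Hence
$$0\le\rho\le1-\nu,\qquad\nu=\big(2+1/(2t\lambda_2)\big)^{-1}.$$

The routine Average$(c)$ starts from $c^{-1}=c^0=c$ and performs $\lceil\nu^{-1/2}\ln(1/\alpha)\rceil$ iterations of
$$c^{n+1}=\operatorname{Hold}\big(c^n+b(c^n-c^{n-1})\big),\qquad b=\frac{1-\sqrt\nu}{1+\sqrt\nu}.$$
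With $\mathcal R$ in place of Hold, the characteristic polynomial of a mode is $\zeta^2-\rho(1+b)\zeta+\rho b$. For $0\le\rho\le1-\nu$, both roots have modulus $\sqrt{\rho b}\le1-\sqrt\nu$, so the mode is multiplied by at most $(2n+1)(1-\sqrt\nu)^n$. For $\rho=1$, the roots are $1$ and $b$, and $\bar c$ is preserved. In every mode, a perturbation grows by at most $n+1$ in $n$ iterations. Induction using (19) keeps the iterates of size $O^*(1+\|c\|)$ and gives
$$\operatorname{Average}(c)=\mathbf 1\bar c+O^*(\alpha)(1+\|c\|).\tag{20}$$
One call takes at most $Ct\nu^{-1/2}\ln^2X\le C\ln^3X/\sqrt{\lambda_2\lambda_{r+1}}$ steps.

*We now implement a gradient step for $f$.* Given $\|c_i\|\le C\kappa$, compute $c'=\operatorname{Average}(c)$ and then $\xi=\operatorname{Hold}(c')$. By (19) and (20), the periodic trajectory through $\xi^{c'}$ stays within $O^*(\alpha)$ of $\mathbf 1\bar c$. Its gradients therefore equal $\nabla f_j(\bar c)+O^*(\alpha)$. Over one period, the total of the jumps balances the total of the gradient steps, so
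$$\sum_iw_i(c_i'-\xi_i)=2t\alpha N\nabla f(\bar c)+O^*(\alpha^2),\qquad c_i'-\xi_i=O^*(\alpha).$$
The local vectors
$$c_i''=c_i'-\frac{\sum_jw_j}{2t\alpha N}(c_i'-\xi_i)$$
are thus $O^*(1)$. By (20), Average$(c'')$ gives every agent in $S'$ the vector $\bar c-\nabla f(\bar c)+O^*(\alpha)$.

*Finally,* each agent in $S'$ runs its own copy of the recursion in Lemma 2 with this gradient step, for $\lceil C\sqrt\kappa\ln X\rceil$ iterations. The weighted means of the copies satisfy Lemma 2 with $\eta=O^*(\alpha)$, and each copy is within $O^*(\alpha)$ of the mean. For large $C_1$, Lemma 2 inductively maintains $\|c_i\|\le C\kappa$. All states and inputs are then $O^*(1)$, hence at most $1/\alpha$, as required above. The last mean is within $\epsilon/2$ of $x^*$. One more Hold brings all $N$ positions within $O^*(\alpha)\le\epsilon/2$ of it. Counting the calls gives the bound on $K$. ∎

### C. LOWER BOUNDS

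From now on, the graph is a ring with edge weights $1/8$ and $N$ divisible by $4$. Then $\lambda_2=\frac12\sin^2(\pi/N)\le5/N^2$. All agents start at rest at the origin. An instance consists of the objectives and a choice of subgradient at each point.

We first show that tuning a common stepsize cannot replace the new term in (3).

**Theorem 3.** For all $K,G,R>0$, there is an instance satisfying Assumption 2, with $\|x^*\|=R$, that has the following property. If $S$ is empty, or if (3) is used with $\theta_k\equiv0$ and any $\tau\ge1$, then with exact sensors every common stepsize sequence $\alpha_k\ge0$ gives
$$\operatorname{err}(K)\ge\frac{GR}{14\sqrt{1+\lambda_2K}}.$$

*Proof:* Let $n=\lceil4(1+\lambda_2K)\rceil$, $b=R/\sqrt n$ and $\omega_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$. For $(\xi,\zeta)\in\mathbf R^2\times\mathbf R^n$, define
$$f_i(\xi,\zeta)=\tfrac G3\big[\max\{\langle\omega_i,\xi\rangle,b-\zeta_1,\dots,b-\zeta_n,0\}-2\langle\omega_i,\xi\rangle\big].$$
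Subgradients are taken from the first maximal piece. Since $\sum_i\omega_i=0$, we have $f\ge\frac G3\max_j(b-\zeta_j)_+$, and $f(0,b\mathbf 1)=0$.

Since $L\omega=\lambda_2\omega$, induction gives $y_i(k)=(\rho_k\omega_i,\zeta(k))$. With $\gamma_k=G\alpha_k/3$,
$$\rho_{k+1}\ge(1-\lambda_2)\rho_k+\gamma_k.$$
The vector $\zeta$ changes only if $(1-\lambda_2)\rho_k\le b$, and then one coordinate increases by $\gamma_k$. Consider
$$\Psi_k=\sum_j\min\{\zeta_j(k),b\}-\min\{\rho_k,2b\}.$$
Multiplying $\rho_k$ by $1-\lambda_2$ raises $\Psi_k$ by at most $2\lambda_2b$. The subgradient step cannot raise it: when $\zeta$ changes, the sum gains at most $\min\{\gamma_k,b\}$, and the subtracted term gains at least this much. Therefore
$$\sum_j\min\{\zeta_j(K),b\}\le2b(1+\lambda_2K)\le nb/2.$$
Some $\zeta_j$ is thus at most $b/2$ throughout. Each $x_i(K)$ is a convex combination of $y_i(0),\dots,y_i(K)$, so $\operatorname{err}(K)\ge Gb/6$. Since $n\le5(1+\lambda_2K)$, the result follows. ∎

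**Remark 3.** The stepsizes of [14] depend on the norms of an agent's own states and gradients. On this instance those norms are the same for all agents. With equal initial gains, Theorem 3 therefore applies to that stepsize rule too.

We now allow much more general second-order agents.

**Definition 1.** For $Y\ge\delta>0$, a run is *$(\delta,Y)$-admissible* if the following hold.

1. First-order agents use (2) with exact sensors and arbitrary stepsizes $\alpha_i(k)$, which may be nonuniform and state-dependent.
2. At each step, a second-order agent reads $y_j(k)-y_i(k)$ for each neighbor $j$, with coordinates of modulus at most $\delta$ reported as zero. It then queries one subgradient and chooses $x_i(k+1)$ and $y_i(k+1)$.
3. Its memory and computation are unlimited, but it is *zero-respecting*: a coordinate of its queries and states stays zero until that coordinate has been nonzero in one of its readings or subgradients.
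4. All $\|y_i(k)\|$ are at most $Y$.

Condition 3 is implied by the usual span assumption [11], [12], [21].

**Theorem 4.** Let $S$ be any set of $m\ge1$ agents on the ring, and let $\Lambda=\ln(2NY/\delta)$.

(a) If $K\ge1$ and $\delta\le R/(4(K+1)^{3/2})$, there is an instance satisfying Assumption 2, with $q\le K+1$ and $\|x^*\|\le R$, on which every admissible run has
$$\operatorname{err}(K)\ge\frac{GR}C\min\Big\{1,\ \frac1{\sqrt K}+\frac{N^2}{m\Lambda K}\Big\}.$$

(b) If $\kappa\ge1024$ and $\delta\le R/\kappa$, there is an instance as in Theorem 2, with $q\le\kappa$ and $G\le\ell R$, on which every admissible run has
$$\min_i\|x_i(k)-x^*\|>R/3\qquad\text{for all }k\le\frac{\sqrt\kappa\,N^2}{Cm\Lambda}.$$

*Proof:* Divide the ring into four consecutive arcs of $N/4$ agents. Put $b=R/\sqrt q$, $s_0=b$ and $\psi(a)=(|a|-2\delta)_+$. For $s\in\mathbf R^q$, let
$$\varphi_j(s)=\chi(s_j-s_{j-1})+\mu s_j^2,\qquad1\le j\le q,$$
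where $\mu\ge0$ and $\chi$ is a positive multiple of $\psi$ or $\psi^2$. We choose the subgradient $0$ for $\chi$ on $[-2\delta,2\delta]$. Agents in the first arc hold the sum of the odd $\varphi_j$, and those in the third hold the sum of the even ones. The other two arcs are buffers with $f_i=0$. Thus $f=\frac14\sum_j\varphi_j$.

Let $k_j$ be the first time at which a subgradient has a nonzero coordinate of index at least $j$. Up to and including time $k_j$, all states and queries vanish in those coordinates. We claim that
$$k_{j+1}\ge k_j+K_0,\qquad K_0=\max\{1,N^2/(1024m\Lambda)\}.\tag{21}$$

*First, we prove the claim.* Assume $k_{j+1}$ is finite, and consider only times $k\le k_{j+1}$. Let $A$ be the arc holding $\varphi_j$, let $A'$ be the opposite arc, and let $\eta_i(k)$ be coordinate $j$ of $y_i(k)$. At these times, subgradients in $A$ vanish in coordinates above $j$. Subgradients in $A'$ vanish in coordinates $j$ and above unless the query has $|s_j|>2\delta$. Such a query must therefore occur in $A'$ at time $k_{j+1}$.

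Nonzero values of $\eta$ start in $A$ and spread by at most one edge per step, so $k_{j+1}>k_j+N/4$. Let $l=\lfloor N/(8m)\rfloor$. If $l^2<2\Lambda$, then $N/(8m)\le2\Lambda$, and (21) follows.

Otherwise, put $K_1=\lfloor l^2/(2\Lambda)\rfloor\ge1$. Each buffer contains $2m$ disjoint blocks of $l$ consecutive agents, and at least $m$ of these blocks avoid $S$. Number $m$ such blocks in each buffer in order from $A$ toward $A'$. Let $A_n\supset A'$ be the arc that ends, in each of the two $n$th blocks, at the agent nearest to $A'$. Let $A_n^+$ be $A_n$ together with those two blocks. With $A_0$ the whole ring, $A_n^+\subset A_{n-1}$. We show that
$$|\eta_i(k)|\le n\delta/m\qquad\text{for }i\in A_n,\ k\le k_j+nK_1,\ 0\le n\le m.\tag{22}$$

The case $n=0$ is clear. Use induction on $n$, and then on $k>k_j+(n-1)K_1$. A second-order agent in $A_n^+$ has both neighbors in $A_n$. By the induction hypothesis, its readings and subgradients before time $k$ vanish in coordinate $j$, so its $\eta_i$ is zero through time $k$. A first-order agent in $A_n^+$ either has $f_i=0$, or lies in $A'$ and has queried only points with $|s_j|\le\delta$. Its $\eta_i$ has therefore evolved by pure averaging.

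It follows that $\eta_i(k)$ is the expected value of $\eta$ at the end of the random walk $W$, run backward in time from $(i,k)$ and stopped at the first of these events:

- It meets a second-order agent in $A_n^+$, where the value is zero.
- It reaches time $k_j+(n-1)K_1$ inside $A_n^+$, where the modulus is at most $(n-1)\delta/m$.
- It leaves $A_n^+$, where the modulus is at most $Y$.

Leaving requires a displacement of $l$ within $K_1$ steps. By the maximal Azuma–Hoeffding inequality, this has probability at most $2e^{-l^2/(2K_1)}\le\delta/(NY)$. This proves (22).

Taking $n=m$ shows that all queries in $A'$ have $|s_j|\le\delta$ through time $k_j+mK_1$. Since $mK_1\ge ml^2/(4\Lambda)\ge N^2/(1024m\Lambda)$, claim (21) follows.

*Next, we prove (a).* Take $q=\lceil K/K_0\rceil+1$, $\chi=G\psi/\sqrt q$ and $\mu=0$. Each $f_i$ is $G$-Lipschitz, and $f(b\mathbf 1)=0$. By (21), coordinate $q$ of every position is zero at time $K$. Hence
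$$\operatorname{err}(K)\ge\frac G{4\sqrt q}(b-2q\delta)\ge\frac{GR}{8q}.$$
For the other term, use the classical example [21]. Take $q=K+1$, and give every agent $G\max\{b-s_1,\dots,b-s_q,0\}$, with the subgradient of the first maximal piece. At most one new coordinate becomes nonzero per step, so $\operatorname{err}(K)\ge GR/\sqrt{K+1}$. The worse of the two instances proves (a).

*Finally, we prove (b).* Take $q=2\lfloor\sqrt\kappa/32\rfloor$, $\chi=\ell\psi^2/8$ and $\mu=2\ell/\kappa$. Each $f_i$ has $\ell$-Lipschitz gradient, and
$$f(s)=\frac\ell{32}\sum_j\psi(s_j-s_{j-1})^2+\frac\ell{2\kappa}\|s\|^2.$$
The inequality $f(x^*)\le f(b\mathbf 1)=\ell R^2/(2\kappa)$ gives $\|x^*\|\le R$ and
$$\sum_j\psi(x_j^*-x_{j-1}^*)\le4bq/\sqrt\kappa\le b/4.$$
As $2q\delta\le b/4$, every $x_j^*$ is at least $b/2$. By (21), the last $q/2$ coordinates of every position vanish through time $qK_0/2\ge\sqrt\kappa K_0/64$. Until then, $\|x_i-x^*\|\ge R/\sqrt8$. ∎

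**Remark 4.** The upper and lower bounds hold in the same model. Both algorithms above are zero-respecting, and the sensors of Definition 1 produce errors $\|e(k)\|\le\delta\sqrt{Nq}/4$. For $q\le K+1$, Theorem 1 applies with $\delta=R/(16(K+1)^3)$ and $Y=C\sqrt NR$, so $\Lambda\le C\ln(NK)$. For $q\le\kappa$, Theorem 2 applies with $\delta=RX^{-C}$ and $Y=RX^C$, so $\Lambda\le C\ln X$. No matching lower bound is claimed for sensors of infinite resolution.

## IV. EXAMPLES

The following examples evaluate the bounds analytically.

### A. EXAMPLE 1

Place $m$ second-order agents at equal spacing $l=N/m$ on the ring. Between consecutive ones, $h_i=4i(l-i)$. Hence $H\le l^2$ and $w_i=l$ on $S$. The table lists the number of steps needed for $\operatorname{err}(K)\le\epsilon GR$ under Assumption 2, with $\epsilon\le1/20$.

| Control law | Steps | At $\epsilon=1/N$ |
|---|---|---|
| $\theta_k\equiv0$, any common stepsizes, worst case | $\Omega(N^2/\epsilon^2)$ | $\Omega(N^4)$ |
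| Laws (2), (3) with $m$ second-order agents | $O(\epsilon^{-2}+N^2/(m\epsilon))$ | $O(N^3/m)$ |
| All agents unrestricted [11] | $O(\epsilon^{-2}+N/\epsilon)$ | $O(N^2)$ |

### B. EXAMPLE 2

Consider a torus of fixed dimension $d$ with equal sides and weights $1/(8d)$. Counting Fourier modes shows that $\lambda_{r+1}$ is at least of order $(r/N)^{2/d}$. For smooth, strongly convex problems, Theorem 2 gives
$$K=\tilde O\big(\sqrt\kappa\,N^{2/d}/m^{1/d}\big).$$
As $m$ grows from $1$ to $N$, the network factor falls from the square of the diameter to the diameter. We do not claim that this is optimal for $d\ge2$.

## V. CONCLUSION

On a fixed undirected graph, second-order agents can accelerate the whole network while the first-order agents keep the ordinary subgradient law. With edge weights bounded below and a suitable placement, the network factor is $O(N^2/m)$ for Lipschitz convex problems and $\tilde O(N^2/m)$ for smooth, strongly convex ones. On rings, both bounds are optimal up to logarithms within the model of Definition 1. The controllers use advance information about the graph and a common clock, and the constants have not been optimized. The corresponding tradeoff on directed or switching graphs remains open.
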